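# A limit to the acceleration of gradient descent by memoryless, scale-invariant line searches

Claude

*Autonomous unpublished manuscript*

**Abstract** Andrei proposed to accelerate gradient descent by multiplying the backtracking steplength by a factor computed along the current search ray. We show that no factor of this kind can improve the order of the worst-case complexity. Consider any deterministic rule that obtains the steplength from the normalized restriction of the objective to the current ray, and from nothing else. The rule may be discontinuous or nonmonotone, may use any number of trial points on the ray, and may know the curvature bounds. For every sufficiently large condition number $\kappa$ we construct a smooth strongly convex function of six variables on which the rule needs $\Omega(\kappa\log(1/\varepsilon))$ iterations to reach relative accuracy $\varepsilon$. Exact line search is therefore optimal in this class up to an absolute constant.

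**Keywords** gradient descent methods · line search · acceleration methods · lower bounds

**AMS subject classifications** 65K05 · 90C25 · 90C60

## 1. Introduction

Consider the problem
$$\min f(x), \tag{1}$$
where $f$ is $m$-strongly convex on a Euclidean space and has an $M$-Lipschitz gradient. We denote this class by $\mathcal F_{m,M}$, the minimizer by $x^*$ and the minimum by $f^*$, and put $\kappa=M/m$. The gradient descent method is
$$x_{k+1}=x_k-h_kg_k,\qquad g_k=\nabla f(x_k). \tag{2}$$
With exact line search, each step multiplies $f-f^*$ by at most $((\kappa-1)/(\kappa+1))^2$ [6]. The classical zigzag on a quadratic attains this factor [1, 6]. Relaxed steps [14] and interposed short steps [8] are among the devices that have been used against it.

Andrei [3] takes $h_k=\theta_kt_k$, where $t_k$ comes from backtracking and $\theta_k$ from one further directional derivative, with the aim of improving the constant in the linear rate. Nothing is carried from one iteration to the next. How much could the best multiplier of this kind gain?

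Steplengths alone can change the order of the complexity. The silver schedule of Altschuler and Parrilo [2] needs $O(\kappa^{\vartheta}\log(1/\varepsilon))$ iterations, where $\vartheta=\log_{1+\sqrt2}2\approx0.786$. Jeong and Hong [10] proved that this is optimal for predetermined steps, and Divilkovskiy [7] lowered the exponent by using past observations or randomization. The lower bound of [10] does not cover steps that depend on the function. Nor do the bounds for stationary linear methods in [4] cover general line searches. To our knowledge, the only bound available for an arbitrary multiplier was the classical one of order $\sqrt\kappa\log(1/\varepsilon)$, in large dimension [13].

We prove that the correct order is $\kappa\log(1/\varepsilon)$, already in dimension six, for all deterministic line searches that are memoryless and scale-invariant in the sense of Section 2. The difficulty lies in discontinuous rules, of which backtracking is one. Such a rule can avoid the zigzag, and an arbitrarily small perturbation can change all its later steps. If it could read unnormalized function values, it could even store a counter in them and run the silver schedule (Proposition 5). We therefore build an orbit that repeats *exactly*, up to scaling and an isometry.

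Prescribing an orbit and then interpolating a function is an established technique. It is used for BFGS in [12], for the heavy-ball method in [9] and for subspace methods in [11]. The convex interpolation conditions are those of [5, 15]. Here the function must be prescribed on entire search rays, for steps over which we have little control.

Section 2 defines the class and reduces the problem to rules with only short and very long steps. Section 3 constructs the function and proves the main theorem. Section 4 gives consequences and comparisons.

## 2. Line search without memory

Write $|\cdot|$ for the Euclidean norm. When $g_k\ne0$, the *profile* at $x_k$ is the function
$$\varphi_k(s)=\frac{f(x_k-sg_k)-f(x_k)}{|g_k|^2},\qquad s\ge0. \tag{3}$$
The normalization makes it invariant under $f\mapsto r^2f(\cdot/r)+\text{const}$, a change of units that preserves $m$, $M$ and the steplengths.

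**Definition.** A *memoryless line search* is any map $\Theta$ from profiles to real numbers, used in (2) as $h_k=\Theta(\varphi_k)$. It may depend on $m$ and $M$.

No regularity of $\Theta$ is assumed. In Andrei's algorithm, with backtracking parameters $\alpha$ and $\beta$,
$$t_k=\max\{\beta^j:\ j\ge0,\ \varphi_k(\beta^j)\le-\alpha\beta^j\},\qquad \theta_k=\frac1{1+\varphi_k'(t_k)}.$$
So the definition covers this algorithm, with $\theta_k$ replaced by any function of values and derivatives of $\varphi_k$. It also covers exact line search and the usual Armijo, Goldstein and Wolfe searches with a fixed first trial step.

Let $h(\mu)$ be the step that $\Theta$ assigns to the parabola $-s+\mu s^2/2$. On a quadratic with Hessian $A$ the profile is such a parabola, with curvature $\mu=g_k^TAg_k/|g_k|^2$.

**Proposition 1.** Let $K\ge4$ and $\kappa\ge4K$. For every memoryless line search, one of the following holds.

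(i) There are a quadratic $f\in\mathcal F_{m,M}$ on $\mathbb R^2$ and $x_0\neq x^*$ such that, for all $k$,
$$f(x_k)-f^*\ge(1-2K/\kappa)^{2k}(f(x_0)-f^*).$$

(ii) There are $\tau\in[Km,M]$ and $\mu_*\in[(1-\kappa^{-2})\tau,\tau]$ such that $H=h(\mu_*)$ satisfies $K/M<H<2/\mu_*$, and
$$H\kappa^{-2}\le h(\mu)<2/M\qquad\text{for all }\mu\in(\tau,M].$$

*Proof.* If $|1-\mu h(\mu)|\ge1-2K/\kappa$ for some $\mu\in[m,M]$, then $f=\mu|x|^2/2$ gives (i). So assume that
$$2K/\kappa<\mu h(\mu)<2-2K/\kappa\qquad(m\le\mu\le M). \tag{4}$$

Suppose that $h=h(\mu)\in[2/M,K/M]$ for some $\mu$. By (4), $\lambda=2/h-m$ lies in $(\mu,M]$. Take the Hessian $\operatorname{diag}(m,\lambda)$ and a starting point whose profile has curvature $\mu$. A step multiplies the two coordinates by $\pm(1-mh)$, so the curvature remains $\mu$. Since $mh\le K/\kappa$, (i) follows.

Otherwise every $\mu\in[m,M]$ is either *short*, meaning $h(\mu)<2/M$, or *long*, meaning $h(\mu)>K/M$. By (4), $Km$ is long. Let $\tau$ be the supremum of the long values, and choose a long $\mu_*\ge\max\{Km,(1-\kappa^{-2})\tau\}$. Then (4) gives $H<2/\mu_*\le2/(Km)$ and $h(\mu)>2K/(\kappa M)\ge H\kappa^{-2}$. This is (ii). □

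## 3. A function on which the line search is slow

Assume alternative (ii). Multiplying the objective by $H$ multiplies all curvatures by $H$ and divides all steps by $H$. We may therefore take $H=1$, so that
$$\begin{gathered}M>K,\qquad Km\le\tau\le5/2,\qquad 0\le\tau-\mu_*\le\kappa^{-2}\tau,\\ h(\mu_*)=1,\qquad \kappa^{-2}\le h(\mu)<2/M\quad(\tau<\mu\le M).\end{gathered} \tag{5}$$

We first choose a small number $\delta>0$, and then $K$ large in terms of $\delta$. Both will be absolute constants. The positive constants $c,C$, and those implied by $O(\cdot)$ and $\asymp$, are independent of $\delta,K,m,M,\Theta$. We write $o(1)$ for a quantity that tends to zero as $K\to\infty$ with $\delta$ fixed, uniformly in everything else. In particular, every $o(1)$ term may be assumed to be at most $\delta^4$ in size.

Points of $\mathbb R^6$ are written $x=(\xi,y_1,y_2,z,v,w)$, and $x^\circ=(y_1,y_2,z)$. The variable $\xi$ converges slowly. The variables $y_1,y_2$ are damped by many short steps and restored by one long step. The variable $z$ serves to trigger that step, and $v,w$ serve to close the cycle exactly.

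### The short steps

Let $T=\frac13\log2$. The function $e^{-\lambda T}(\lambda-1)$ equals $1$ at $\lambda=3$ and at $\lambda=9$, with nonzero derivative at both. Choose $\lambda_1=3+O(\delta^2)$ and $\lambda_2=9+O(\delta^2)$ at which it equals $1+6\delta^2$ and $1-\delta^2$, respectively. Define $\lambda_0,p,X>0$ by
$$\lambda_0=\sqrt K\,m,\qquad \tau p^2=\sum_{i=1}^2\lambda_i^2(\lambda_i-\tau)e^{-2\lambda_iT},\qquad X=p/\lambda_0 .$$
By (5),
$$\tau p^2\asymp1,\qquad p\ge c,\qquad\lambda_0=o(1),\qquad\lambda_0p^2=o(1). \tag{6}$$

Run the method on
$$Q_0(x)=\tfrac12(\lambda_0\xi^2+\lambda_1y_1^2+\lambda_2y_2^2)$$
from $x_0=a=(X,1,1,0,Z,0)$, for as long as the curvature $\mu_k$ of the profile exceeds $\tau$. The number $Z$ does not affect the steps and will be fixed later. Put
$$\sigma_k=\sum_{j<k}h_j,\qquad R_k(\lambda)=\prod_{j<k}(1-h_j\lambda).$$
The coordinates $(\xi/X,y_1,y_2)$ of $x_k$ are the values of $R_k$ at $\lambda_0,\lambda_1,\lambda_2$.

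All these steps lie in $[\kappa^{-2},2/M)$. While $\sigma_k\le1$ we therefore have $R_k(\lambda)=e^{-\lambda\sigma_k}+o(1)$ on $[0,10]$. The sign of $\mu_k-\tau$ is that of
$$\sum_{i=1}^2\lambda_i^2(\lambda_i-\tau)R_k(\lambda_i)^2-(\tau-\lambda_0)p^2R_k(\lambda_0)^2
=\sum_{i=1}^2\lambda_i^2(\lambda_i-\tau)\big(e^{-2\lambda_i\sigma_k}-e^{-2\lambda_iT}\big)+o(1).$$
Hence there is a first index $n$ with $\mu_n\le\tau$, and
$$\sigma_n=T+o(1),\qquad n\ge M\sigma_n/2\ge M/10. \tag{7}$$
The last step multiplies each gradient component by $1+O(h_{n-1})$. So $\mu_n=\mu_{n-1}(1+O(h_{n-1}))$. Since $\mu_n\le\tau<\mu_{n-1}$, (5) gives
$$|\mu_n-\mu_*|\le C\tau h_{n-1}. \tag{8}$$

### The long step

We know the response of the rule to $\mu_*$, but not to $\mu_n$. We therefore tilt the last ray so that its curvature is exactly $\mu_*$. Put
$$L=K^{1/4},\qquad\eta=Lh_{n-1},\qquad u=\nabla Q_0(x_n).$$
Then $L\eta=o(1)$ and $L^2/M=o(1)$. Define $\ell(x)=\ell_0\xi/X+\ell_1y_1+\ell_2y_2$ by
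$$\ell(a)=0,\qquad\ell(x_n)=\eta,\qquad2\eta\,\ell(u)=(\mu_*-\mu_n)|u|^2+(\mu_*-1)\eta^2. \tag{9}$$
In the coordinates $(\xi/X,y_1,y_2)$, the vectors $a,x_n,u$ are within $O(\delta^2)$ of the independent vectors $(1,1,1)$, $(1,\frac12,\frac18)$, $(0,\frac32,\frac98)$. By (6) and (8), the prescribed value $\ell(u)$ is $O(1/L+\eta)$. Thus $\ell$ exists and $\ell_0,\ell_1,\ell_2=o(1)$.

Let
$$Q(x)=Q_0(x)+z\,\ell(x)+\tfrac12z^2,\qquad\|x\|^2=2Q(x).$$
Since $1/X\le C\sqrt{\lambda_0}$, the form $Q$ is positive semidefinite, and the seminorm $\|\cdot\|$ satisfies
$$\|x\|^2\asymp\lambda_0\xi^2+|x^\circ|^2,\qquad|\nabla Q(x)|\le C\|x\|. \tag{10}$$

Set $g_k=\nabla Q_0(x_k)$ for $k<n$, and $g_n=\nabla Q(x_n)=u+\eta e_z$. The search rays of one cycle form the set
$$E=\{x_k-sg_k:\ 0\le k\le n,\ s\ge0\}.$$
The rays with $k<n$ lie in $z=0$, where $Q=Q_0$. By (9), $2Q(g_n)=\mu_*|g_n|^2$. Therefore
$$\frac{Q(x_k-sg_k)-Q(x_k)}{|g_k|^2}=\begin{cases}-s+\mu_ks^2/2,&k<n,\\-s+\mu_*s^2/2,&k=n.\end{cases} \tag{11}$$
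The step on the last ray is $h_n=1$. It leads to
$$b=x_{n+1}=x_n-g_n=(B_0X,-B_1,-B_2,-\eta,Z,0),$$
where $1-B_0\asymp\lambda_0$, $B_1=1+6\delta^2+o(1)$ and $B_2=1-\delta^2+o(1)$. The choice of $\lambda_1,\lambda_2$ makes the following two sums positive:
$$\sum_{i=1}^2\lambda_i(B_i^2-1)=18\delta^2+O(\delta^4),\qquad\sum_{i=1}^2\lambda_i^2(1-B_i^2)=54\delta^2+O(\delta^4). \tag{12}$$

### Closing the cycle

Let $\rho=(Q(b)/Q(a))^{1/2}$, which does not depend on $Z$. Because $\ell(a)=0$, we have $g_0=\nabla Q(a)=(p,\lambda_1,\lambda_2,0,0,0)$.

**Proposition 2.** We have $1-\rho^2\asymp\lambda_0$. There are $Z\in(0,CX]$, $\gamma\asymp\delta$ and an orthogonal map $S$ with $S^2=I$ such that
$$\rho Sa=b,\qquad\rho Sg_0=g_{n+1}:=\nabla Q(b)+\gamma e_w. \tag{13}$$
Moreover, $|Sd+d|\le C\delta|d|$ for every $d$ with $\xi(d)=v(d)=w(d)=0$.

*Proof.* Write $2Q(a)=\lambda_0X^2+W_a$ and $2Q(b)=\lambda_0X^2B_0^2+W_b$. Then $W_a=\lambda_1+\lambda_2$, and $W_b-W_a=18\delta^2+O(\delta^4)$ by (12). Hence
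$$1-\rho^2=\frac{p^2(1-B_0^2)-\lambda_0(W_b-W_a)}{p^2+\lambda_0W_a}\asymp\lambda_0$$
and
$$\omega:=\lambda_0X^2(\rho^2-B_0^2)=W_b-\rho^2W_a=18\delta^2+O(\delta^4).$$

The equation $|b|=\rho|a|$ reads
$$(1-\rho^2)Z^2=\omega/\lambda_0+2\rho^2-B_1^2-B_2^2-\eta^2=\omega/\lambda_0+O(\delta^2).$$
It has a positive solution $Z\asymp\delta/\lambda_0\le CX$. Next, by (12),
$$\rho^2|g_0|^2-|\nabla Q(b)|^2=\lambda_0\omega+\sum_{i=1}^2\lambda_i^2(1-B_i^2)+o(1)=54\delta^2+O(\delta^4).$$
Let $\gamma$ be the square root of this number. Then $|g_{n+1}|=\rho|g_0|$.

Since $w(a)=w(b)=0$ and $Q$ is a quadratic form,
$$\langle b,g_{n+1}\rangle=2Q(b)=\rho^2\langle a,g_0\rangle,\qquad\langle a,g_{n+1}\rangle=\langle b,g_0\rangle.$$
These identities and the two equalities of norms show that $\rho a-b$ and $\rho g_0-g_{n+1}$ are orthogonal to both
$$U=\rho a+b\qquad\text{and}\qquad V=\rho g_0+g_{n+1}.$$
Let $\Pi$ be the orthogonal projection onto the span of $U,V$. Then $S=2\Pi-I$ satisfies (13).

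Finally, let $\zeta_1U+\zeta_2V$ be a unit vector. Its $w$-coordinate gives $|\zeta_2|\le1/\gamma$. Since $|U|\ge X$ and $|V|\le Cp$, we get $|\zeta_1|\le C\lambda_0/\gamma=o(1)$. Both $U^\circ$ and $V^\circ$ are $O(\delta^2)$, so $|(\zeta_1U+\zeta_2V)^\circ|\le C\delta$. Thus $|\Pi d|\le C\delta|d|$ for the stated vectors $d$. □

### The position of the rays

The successive cycles will have the ray sets $(\rho S)^jE$. The next proposition controls how these sets approach one another.

**Proposition 3.** Let $x,x'\in E$.

(a) If $r,r'>0$ and $J=rx-r'x'$, then
$$|\xi(J)-X(r-r')|\le Cp\,(|r-r'|+|J^\circ|), \tag{14}$$
$$|r-r'|=o(1)\|J\|,\qquad\lambda_0|J|^2\le C\|J\|^2. \tag{15}$$

(b) We have $\|x-a\|\le C(1-y_1(x))$ and
$$\min\{\|x-a\|,\|x-b\|\}\le C\,|(x+x'-a-b)^\circ|.$$

(c) If $d=x-a$ or $d=x-b$, then $\|\rho Sd+d\|+|w(\rho Sd)|\le C\delta\|d\|$.

*Proof.* (a) Write $x=x_k-sg_k$ and $x'=x_l-s'g_l$. By symmetry assume $k\le l$. The coordinates $(\xi/X,y_1,y_2)$ of $J$ are the values of $R_k\Phi$ at $\lambda_0,\lambda_1,\lambda_2$, where
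$$\Phi(\lambda)=r(1-s\lambda)-r'R(\lambda)(1-s'\lambda),\qquad R(\lambda)=\prod_{k\le j<l}(1-h_j\lambda).$$
On $[0,10]$ every subproduct of $R_n$ lies in $[c,1]$. Hence $-R'\asymp\sum h_j$ and $R''\asymp\sum_{i<j}h_ih_j$ there, with indices in $[k,l)$. For $0<\lambda<\lambda'\le10$, the second divided difference therefore satisfies
$$-\Phi[0,\lambda,\lambda']=r'\big(R[0,\lambda,\lambda']-s'R[\lambda,\lambda']\big)\asymp r'\Big(\sum_{i<j}h_ih_j+s'\sum h_j\Big).$$
The right side does not depend on $\lambda,\lambda'$.

Put $\Lambda=|r-r'|+|J^\circ|$. The values of $\Phi$ at $0,\lambda_1,\lambda_2$ are $O(\Lambda)$, so
$$|\Phi[0,\lambda_0,\lambda_1]|\le C|\Phi[0,\lambda_1,\lambda_2]|\le C\Lambda.$$
It follows that $\Phi[0,\lambda_0]=\Phi[0,\lambda_1]+(\lambda_0-\lambda_1)\Phi[0,\lambda_0,\lambda_1]=O(\Lambda)$. Thus $\Phi(\lambda_0)=r-r'+O(\lambda_0\Lambda)$. Since $R_k(\lambda_0)=1+O(\lambda_0)$, this proves (14).

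As $p/X=o(1)$, (14), (6) and (10) give
$$X|r-r'|\le C(|\xi(J)|+p|J^\circ|)\le C\|J\|/\sqrt{\lambda_0}.$$
Both parts of (15) follow, because $X\sqrt{\lambda_0}=p/\sqrt{\lambda_0}$, $|v(J)|=Z|r-r'|\le CX|r-r'|$ and $w(J)=0$.

(b) For $x=x_k-sg_k$ we have $1-y_1(x)\asymp\sigma_k+s$. Also $\|x-a\|\le C(\sigma_k+s)$, since $\|g_j\|\le C$. This proves the first assertion.

Use the plane coordinates $q_i=(1-y_i)/(1+B_i)$, in which $a$ is $(0,0)$ and $b$ is $(1,1)$. The polygon $x_0,\dots,x_{n+1}$ becomes the graph of a function of $q_1\in[0,1]$. This function is concave, because its slopes are a fixed positive multiple of the decreasing sequence $R_k(\lambda_2)/R_k(\lambda_1)$. The vertex $x_n$ is at $(\frac14,\frac7{16})+O(\delta^2)$. Each ray prolongs an edge, and so lies on or above the graph. Consequently, on $E$,
$$q_2-q_1\ge c\min\{q_1,1-q_1\}\ge0\qquad\text{whenever }q_1\le1. \tag{16}$$

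Let $q,q'$ be the coordinates of $x,x'$, and let $\Omega=|(x+x'-a-b)^\circ|$. Then $|q_i+q_i'-1|\le\Omega$ for $i=1,2$. Suppose first that $q_1\le q_1'$. If $q_1'>1$, then $q_1\le\Omega$. If $q_1'\le1$, adding (16) for the two points gives $\min\{q_1,1-q_1\}\le C\Omega$, and we also have $q_1\le q_1'\le1-q_1+\Omega$. In both cases $q_1\le C\Omega$, and so $\|x-a\|\le C\Omega$.

If $q_1'\le q_1$, the same argument gives $\|x'-a\|\le C\Omega$, whence $|(x-b)^\circ|\le C\Omega$. By (14) with $r=r'=1$ and (6), $\|x-b\|\le C\Omega$.

(c) Write $d=\zeta g_0+d'$ with $\zeta=\xi(d)/p$. Then $\xi(d')=v(d')=w(d')=0$, and $|\zeta|+|d'|\le C\|d\|$ by (14). By (13),
$$\rho Sd+d=\zeta(g_0+g_{n+1})+(1-\rho)d'+\rho(Sd'+d').$$
The vector $g_0+g_{n+1}$ has seminorm $O(\delta^2)$, by (6), and $w$-coordinate $\gamma$. The other two terms have Euclidean norm at most $C\delta\|d\|$, by Proposition 2. Since $w(d)=0$, (c) follows. □

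### Interpolation

The gradients that we need at the iterates differ from $\nabla Q$:
$$g_k-\nabla Q(x_k)=\begin{cases}-\ell(x_k)e_z,&k<n,\\0,&k=n,\\\gamma e_w,&k=n+1.\end{cases}$$
The numbers $\pi_k=y_1(x_k)$ decrease, with $\pi_k-\pi_{k+1}\asymp h_k$. Let $\nu:\mathbb R\to\operatorname{span}(e_z,e_w)$ be the continuous piecewise linear function with nodes $\pi_k$ and values $\nu(\pi_k)=g_k-\nabla Q(x_k)$, constant beyond the extreme nodes.

Then $|\nu|\le C\delta$. For $k<n$ we have $|\ell(x_{k+1})-\ell(x_k)|=o(1)h_k$, and $\ell(x_n)=Lh_{n-1}$. So the slope of $\nu$ is $O(L)$ on $[\pi_n,\pi_{n-1}]$, an interval close to $\frac12$, and $O(\delta)$ elsewhere.

For $P=rx$ with $x\in E$ and $r>0$, the scale $r=v(P)/Z$ is determined by $P$. Define
$$N(P)=r\,\nu(y_1(x)),\qquad\mathbf t(P)=\big(P,\ \nabla Q(P)+N(P),\ Q(P)\big).$$
The triple $\mathbf t(P)$ consists of a point, a proposed gradient and a proposed value. Let
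$$\mathcal T(P,G,F)=(\rho SP,\ \rho SG,\ \rho^2F).$$
By (13) and homogeneity,
$$\mathcal T\mathbf t(a)=\mathbf t(b),\qquad\mathcal T^2\mathbf t(P)=\mathbf t(\rho^2P). \tag{17}$$
For triples $\mathbf t=(P,G,F)$ and $\mathbf t'=(P',G',F')$ put
$$D(\mathbf t,\mathbf t')=F-F'-\langle G',P-P'\rangle,\qquad\Gamma(\mathbf t,\mathbf t')=\big(\lambda_0|P-P'|^2+L^{-2}|G-G'|^2\big)^{1/2}.$$

**Proposition 4.** Every ordered pair of triples from the family $\{\mathcal T^j\mathbf t(x):j\in\mathbb Z,\ x\in E\}$ satisfies $D\ge c\,\Gamma^2$.

*Proof. Step 1: bounds on $N$.* Let $P=rx$ and $P'=r'x'$ with $x,x'\in E$, and put $J=P-P'$. We claim that
$$|N(P)-N(P')|\le CL\|J\|, \tag{18}$$
$$|N(P)-N(P')|\le C\delta\|J\|\quad\text{if }x\in\{a,b\}, \tag{19}$$
$$|\langle N(P'),J\rangle|=o(1)\|J\|^2. \tag{20}$$

The map $(y_1,r)\mapsto r\nu(y_1/r)$ has partial derivatives $O(L)$, because $\nu'$ vanishes outside $[-2,1]$. With (15), this gives (18).

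Let $\pi=y_1(x)$ with $x\in\{a,b\}$. The steep interval is at distance at least $c$ from $\pi$, so $|\nu(t)-\nu(\pi)|\le C\delta|t-\pi|$ for all $t$. Hence
$$|N(P)-N(P')|\le C\delta\big(|r-r'|+|r'\pi-y_1(P')|\big)\le C\delta\|J\|,$$
which is (19).

Since $w(J)=0$, the inner product in (20) equals $z(N(P'))\,z(J)$. It vanishes unless $y_1(x')>\pi_n$. In that case $x'$ is not on the last ray, so $z(P')=0$, and the product vanishes unless $x$ is on the last ray. In the remaining case
$$|z(N(P'))|\le CL\,\big(y_1(P')-r'\pi_n\big),\qquad|z(J)|\le C\eta\,\big(r\pi_n-y_1(P)\big).$$
The two brackets are nonnegative, and their sum is at most $C\|J\|$. Since $L\eta=o(1)$, (20) follows.

*Step 2: powers of $\mathcal T$ of equal parity.* We have $D(\mathbf t(P),\mathbf t(P'))=Q(J)-\langle N(P'),J\rangle$. By (10), (15), (18) and (20),
$$D(\mathbf t(P),\mathbf t(P'))=\big(\tfrac12+o(1)\big)\|J\|^2,\qquad\Gamma(\mathbf t(P),\mathbf t(P'))\le C\|J\|. \tag{21}$$
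Applying $\mathcal T$ to both triples multiplies $D$ and $\Gamma^2$ by $\rho^2$. With (17), this settles the case of equal parity.

*Step 3: opposite parity.* After applying a power of $\mathcal T$, we may assume that the first triple is $\mathbf t_1=\mathcal T\mathbf t(x)$ and the second is $\mathbf t_2=\mathbf t(rx')$, with $x,x'\in E$ and $r>0$.

Let $\bar x\in\{a,b\}$ minimize $\|x-\bar x\|$, and let $\bar x'$ be the other of the two points. By (17),
$$\mathbf t_0:=\mathcal T\mathbf t(\bar x)=\mathbf t(r_0\bar x')\qquad\text{with }r_0\in\{1,\rho^2\}.$$
Put $d=x-\bar x$ and $J=r_0\bar x'-rx'$. The definition of $D$ gives the identity
$$D(\mathbf t_1,\mathbf t_2)=D(\mathbf t_1,\mathbf t_0)+D(\mathbf t_0,\mathbf t_2)+\big\langle\nabla Q(J)+N(r_0\bar x')-N(rx'),\ \rho Sd\big\rangle.$$
By (21), the first two terms are $(\frac12+o(1))\|d\|^2$ and $(\frac12+o(1))\|J\|^2$. By Proposition 3(c) and the Cauchy–Schwarz inequality for $Q$,
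$$\langle\nabla Q(J),\rho Sd\rangle=-\langle\nabla Q(J),d\rangle+O(\delta)\|J\|\|d\|.$$
The terms with $N$ involve only the $z$- and $w$-coordinates of $\rho Sd$, which are $O(\|d\|)$ by Proposition 3(c). By (19) they contribute $O(\delta)\|J\|\|d\|$. Therefore
$$D(\mathbf t_1,\mathbf t_2)\ge\tfrac12\|J-d\|^2-C\delta\big(\|J\|^2+\|d\|^2\big). \tag{22}$$

We now show that
$$\|d\|\le C\|J-d\|. \tag{23}$$
We may assume $\|J\|\le2\|d\|$. Then $|r-r_0|=o(1)\|d\|$ by (15). Since $J=(r_0-r)\bar x'-r(x'-\bar x')$ and $(\bar x')^\circ$ is bounded,
$$\big|d^\circ+r(x'-\bar x')^\circ\big|\le C\|J-d\|+o(1)\|d\|. \tag{24}$$
The first assertion of Proposition 3(b) gives
$$y_1(d)\le C-c\|d\|,\qquad r\,y_1(x'-\bar x')\le Cr\le C+o(1)\|d\|.$$
So the $y_1$-coordinate in (24) proves (23) when $\|d\|$ exceeds a suitable absolute constant.

For smaller $\|d\|$ we have $r=1+o(1)$, and (24) gives $|(x'-\bar x')^\circ|\le C\|d\|$. We may then replace $r$ by $1$ in (24), which yields
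$$|(x+x'-a-b)^\circ|\le C\|J-d\|+o(1)\|d\|.$$
By Proposition 3(b) and the choice of $\bar x$, the left side is at least $c\|d\|$. This proves (23).

By (23), $\|J\|+\|d\|\le C\|J-d\|$. For $\delta$ small, (22) now gives $D(\mathbf t_1,\mathbf t_2)\ge c(\|d\|+\|J\|)^2$. Finally, by (21),
$$\Gamma(\mathbf t_1,\mathbf t_2)\le\Gamma(\mathbf t_1,\mathbf t_0)+\Gamma(\mathbf t_0,\mathbf t_2)\le C(\|d\|+\|J\|).\qquad\square$$

We use the following extension theorem of Azagra, Le Gruyer and Mudarra [5, Theorem 2.4]. Let values $F$ and vectors $G$ be prescribed on an arbitrary subset of a Hilbert space, and let $M'>0$. Suppose that all points $P,P'$ of the subset satisfy
$$F(P)\ge F(P')+\langle G(P'),P-P'\rangle+\frac1{2M'}|G(P)-G(P')|^2.$$
Then there is a convex function on the whole space, with $M'$-Lipschitz gradient, that has the prescribed values and gradients.

**Theorem.** There is an absolute constant $C_*$ with the following property. If $\kappa=M/m\ge C_*$, then for every memoryless line search there are $f\in\mathcal F_{m,M}$ on $\mathbb R^6$ and $x_0\ne x^*$ such that
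$$f(x_k)-f^*\ge e^{-C_*k/\kappa}\,\big(f(x_0)-f^*\big)\qquad\text{for all }k\ge0.$$
Moreover, every profile met by the method is exactly a parabola.

*Proof.* Fix $\delta$ small and then $K$ large, and let $\kappa\ge4K$. In case (i) of Proposition 1, add four variables with curvature $m$ and start them at zero. The claim follows from $(1-2K/\kappa)^{2k}\ge e^{-8Kk/\kappa}$.

In case (ii), use the triples of Proposition 4. If two of them have the same point, their two values of $D$ sum to zero. Proposition 4 then shows that their values and gradients agree, so the data are consistent.

Subtract $\frac m2|P|^2$ from the values and $mP$ from the gradients. Write $\Delta P$ and $\Delta G$ for the differences between two of the original triples. Since $m/\lambda_0=o(1)$ and $L^2/M=o(1)$, Proposition 4 gives
$$D-\frac m2|\Delta P|^2\ge\frac2M\big(|\Delta G|^2+m^2|\Delta P|^2\big)\ge\frac{|\Delta G-m\Delta P|^2}{2(M-m)}.$$
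Apply the extension theorem with $M'=M-m$, and add $\frac m2|\cdot|^2$ back. We obtain $f\in\mathcal F_{m,M}$ that agrees with all the triples. By (17) and continuity, $f(0)=0$ and $\nabla f(0)=0$. Thus $x^*=0$ and $f^*=0$.

We have $f=Q$ on $E$ and $\nabla f(x_k)=g_k$. By (11), the method started at $a$ takes the $n$ short steps and the long step, and arrives at $b=\rho Sa$. The map $\mathcal T$ preserves profiles. Hence the same steps are repeated on $(\rho S)^jE$ for every $j\ge0$.

For $k\le n$ we have $|g_k|^2\le Cp^2$ and $f(x_k)\ge c\lambda_0X^2=cp^2/\lambda_0$. So $|g_k|^2\le C\lambda_0f(x_k)$, and by the symmetry this holds at every iterate. Convexity gives
$$f(x_{k+1})\ge f(x_k)-h_k|g_k|^2\ge e^{-C\lambda_0h_k}f(x_k).$$
By (7), at most $10k/M$ of the first $k$ steps have length $1$, and the others are shorter than $2/M$. Their sum is at most $12k/M$. Since $\lambda_0/M=\sqrt K/\kappa$,
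$$f(x_k)\ge e^{-C\sqrt K\,k/\kappa}f(x_0).$$
Take $C_*=\max\{8K,C\sqrt K\}$. □

## 4. Consequences and comparisons

Exact line search is memoryless, and its factor $((\kappa-1)/(\kappa+1))^2$ from [6] is at most $e^{-4/\kappa}$. The theorem therefore determines the order of the complexity of the class.

**Corollary 1.** Let $\kappa\ge C_*$ and $0<\varepsilon<1$. For the best memoryless line search, the worst-case number of iterations on $\mathcal F_{m,M}$ needed to reach $f(x_k)-f^*\le\varepsilon(f(x_0)-f^*)$ lies between $C_*^{-1}\kappa\log(1/\varepsilon)$ and $\lceil\frac14\kappa\log(1/\varepsilon)\rceil$.

The classical order for convex functions cannot be improved either.

**Corollary 2.** Let $M>0$ and $k\ge1$. For every memoryless line search, even one depending on $M$ and $k$, there are a convex $f$ on $\mathbb R^6$ with $M$-Lipschitz gradient and $x_0\ne x^*$ such that
$$\min_{j\le k}f(x_j)-f^*\ge\frac{M|x_0-x^*|^2}{2eC_*k}.$$

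*Proof.* Apply the theorem with $\kappa=C_*k$, and use $f(x_0)-f^*\ge\frac m2|x_0-x^*|^2$. □

Thus an iteration counter, which is all that the silver schedule needs besides $m$ and $M$, is worth more in the worst case than complete knowledge of the current profile. The normalization in (3) cannot simply be dropped, because a rule can keep such a counter in the function value.

**Proposition 5.** For all sufficiently large $\kappa$ there is a deterministic rule that computes $h_k$ from $m$, $M$ and the unnormalized function $s\mapsto f(x_k-sg_k)$ alone, and that satisfies, for all $f\in\mathcal F_{m,M}$,
$$|x_k-x^*|\le C_{m,M}\,e^{-ck/\kappa^{\vartheta}}|x_0-x^*|.$$
Here $\vartheta=\log_{1+\sqrt2}2$, the constant $c>0$ is absolute, and $C_{m,M}$ depends only on $m$ and $M$.

*Proof.* By [2], there are $l=O(\kappa^\vartheta)$ positive steps $s_0,\dots,s_{l-1}$ that together at least halve $|x-x^*|$ for every $f\in\mathcal F_{m,M}$. The gradient is $M$-Lipschitz and $|\nabla f(x)|\le M|x-x^*|$. Hence there is $\zeta>0$, independent of $f$ and $x$, such that any steps $h_j\in[s_j,s_j+\zeta]$ together multiply $|x-x^*|$ by at most $3/4$.

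Partition $\mathbb R$ into dense sets $Y_j$, $j\in\mathbb Z/l\mathbb Z$. If $g_k\neq0$ and $f(x_k)\in Y_j$, let the rule choose $h_k\in[s_j,s_j+\zeta]$ with $f(x_k-h_kg_k)\in Y_{j+1}$. This is possible because a strictly convex function maps that interval onto a nondegenerate interval. After fewer than $l$ initial steps, the method runs through complete perturbed copies of the schedule. An incomplete copy increases the distance by at most a factor depending on $m$ and $M$. □

This rule needs exact arithmetic and serves only to delimit the theorem.

## 5. Conclusions

A deterministic multiplier computed from the normalized profile along the current ray leaves the worst-case complexity of gradient descent at order at least $\kappa\log(1/\varepsilon)$, however many trial points it uses. Within this class, Andrei's scheme can be improved at most to a constant factor beyond exact line search. We have not determined the best constant, and the one given by the proof is large.

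The theorem does not cover rules that use randomness, an iteration counter, earlier iterates, the size of $g_k$, or components of trial gradients orthogonal to the ray. It would be interesting to know whether either of the last two, or a bounded number of memory states, is enough for acceleration.
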